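# Long-Run Perturbation Analysis of Cyclic Stochastic Hybrid Systems: Divergence and a Cauchy Limit Law

Claude

*Autonomous unpublished manuscript*

*Infinitesimal Perturbation Analysis (IPA) of Stochastic Hybrid Systems (SHS) is usually justified by proving unbiasedness over a finite horizon. We study what happens as the horizon grows, for SHS of any dimension that operate in cycles. We assume a finite-state Markov input, independent random delays, bounded and Lipschitz cycle lengths and costs, and a contracting return map. The IPA estimate is then unbiased, and its mean converges to the steady-state derivative. Nevertheless, if the parameter affects the mean cycle length and every perturbation is observable in the cost, the estimate diverges with probability one. Under no-overtaking, monotonicity, regularity and nonlattice conditions, we find its limit in distribution. The error is the derivative of the mean cycle length times a Cauchy random variable, which is nondegenerate under a necessary and sufficient condition that we identify. Averaging subexponentially many independent runs leaves this limit unchanged. The conditions are verified for a switched system with short control delays and for a lightly loaded traffic intersection. A truncated estimator restores strong consistency without knowledge of the input law.*

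**Keywords:** Stochastic Hybrid System, Perturbation Analysis, Strong Consistency, Stable Law

## 1. Introduction

IPA estimates a performance gradient by differentiating one observed sample path [14]. Cassandras, Wardi, Panayiotou and Yao [2] gave a calculus for doing so in general hybrid automata. Their framework admits induced events whose timers run at varying rates, so a perturbation may be rescaled each time it passes along an event chain. They justify the estimates by finite-horizon unbiasedness and regard the finite horizon as a convenience of presentation. On-line optimization, however, needs the estimate to improve as the system is observed for longer.

For discrete event systems, this question of consistency has been studied in depth [8, 9, 13], and a positive result is available for certain manufacturing flow models [12]. The familiar failures come from discontinuous sample functions, which already bias the finite-horizon estimate. Since hybrid models often remove such discontinuities, it is natural to expect their IPA estimates to be consistent.

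We show that this expectation is false for a broad class of SHS that operate in cycles, including the switched system used in [2] to illustrate the calculus. The reason is a conservation law. A stationary input favors no starting time, so a shift of the system's phase is preserved on average. On a typical path the shift dies out, because the system synchronizes with its input. Its mean is therefore carried by increasingly rare paths. This mechanism operates even when all sample functions are Lipschitz and the return map contracts.

Synchronization by common noise is well known [16], also for hybrid oscillators [1]. Heavy-tailed sensitivities have been observed in chaotic models [5], and a stationary derivative can be nonintegrable although a fractional moment contracts [4]. The closest physical analogue is the Wigner time delay in a random potential, which has a tail of index one and a linearly growing mean [17]. Power tails and stable limits for affine recursions with i.i.d. coefficients are established in [7, 10, 11]. In those works the exponent depends on the coefficient law. Here the coefficients depend on the state, and the structure of the system forces the critical exponent. We borrow the companion-recursion idea from [7, 11] and the method of Markov renewal theory from [6, 15], but prove the statements we need. To our knowledge, the conservation law, the divergence theorem and the Cauchy law are new for IPA.

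Section 2 sets up the framework and derives the conservation law. Section 3 proves the two main theorems and gives a consistent estimator. Sections 4 and 5 treat the applications.

## 2. A Framework for Cyclic Stochastic Hybrid Systems

Consider a hybrid automaton with exogenous, endogenous and induced events, as in [2]. Its inputs are functions of an irreducible Markov chain $Z(t)$, $t\in\mathbb R$, with finite state set $I$, generator $Q$ and stationary law $\pi$. The chain need not be observed. Further randomness, such as the delays of induced events, is carried by i.i.d. marks $\eta_0,\eta_1,\dots$ independent of $Z$. Neither law depends on the parameter $\theta$, which ranges over a compact interval.

We single out a recurring transition and call the operation between two of its occurrences a *cycle*. At this transition the continuous state lies in a compact convex set $X\subset\mathbb R^d$ with nonempty interior. The case $d=0$, where $X$ is a point, is allowed.

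A cycle started at time $t$ from $x$ with mark $\eta$ ends at time $t+S$ in state $F\in X$ and incurs a cost $C$. The triple $(S,F,C)$ is a fixed measurable function of $(x,\theta,\eta,Z(t+\cdot))$. It is causal: changing the input after time $t+S$ does not change it. Throughout, $K$ and $\delta$ denote positive constants that may vary from line to line.

**Assumption A1:** *We have $0<S_-\le S\le S_+$ and $|C|\le K$, and $(S,F,C)$ is $K$-Lipschitz in $(t,x,\theta)$ for every realization. For each fixed $x$, $\theta$ and $Z(0)$, w.p.1, the triple is continuously differentiable near $(0,x,\theta)$ and $Z$ is continuous at the end of the cycle started at $0$.*

**Assumption A2:** *For some $\gamma<1$, the map $x\mapsto F$ is a $\gamma$-contraction for every $t$, $\theta$ and realization.*

Assumption A1 is a cycle-level form of the usual conditions for unbiasedness. Assumption A2 expresses orbital stability and is vacuous when $d=0$.

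Let cycle $k$ start at time $\tau_k$ from $x_k$ with mark $\eta_k$, where $\tau_0=0$. Let $\mathcal F_k$ be the history up to that start, excluding $\eta_k$. Then $Y_k=(x_k,Z(\tau_k))$ is a Markov chain on $X\times I$, with transition operator $Pg(y)=E_yg(Y_1)$. Write $\operatorname{Lip}g$ for the Lipschitz constant in $x$, and set $\|g\|=\sup|g|+\operatorname{Lip}g$.

**Lemma 2.1:** *Under A1–A2, $P$ has a unique invariant law $\mu$, and $\|P^kg-\mu(g)\|\le K\rho^k\|g\|$, with $K$ and $\rho<1$ independent of $\theta$. For continuous $g$, $P^kg\to\mu(g)$ uniformly.*

*Proof:* We use a Doeblin–Fortet argument [3]. Start two cycles from $(x,z)$ and $(\tilde x,z)$ with the same input and mark. Their end times differ by at most $K|x-\tilde x|$, so their final input states differ with probability at most $K|x-\tilde x|$. Hence $\operatorname{Lip}Pg\le\gamma\operatorname{Lip}g+K\operatorname{osc}g$, and by iteration
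$$\operatorname{Lip}P^ng\le\gamma^n\operatorname{Lip}g+K_1\operatorname{osc}g .$$

Choose $L$ with $\gamma^LK_1\operatorname{diam}X\le1/2$, and fix a state $1\in I$. From any initial state, $Z=1$ on $[S_-,(L+1)S_+]$ with probability at least some $\epsilon>0$. Coupling two copies on this event, with the same marks, gives
$$\operatorname{osc}P^{L+1}g\le(1-\epsilon)\operatorname{osc}g+\epsilon\gamma^L\operatorname{diam}X\operatorname{Lip}g .$$
Apply this to $P^ng$. Then $P^{L+1+n}$ acts on the pair $(\operatorname{osc},\operatorname{Lip})$ with bounding matrix
$$\begin{pmatrix}1-\epsilon/2&\gamma^n\operatorname{diam}X\\K_1&\gamma^n\end{pmatrix},$$
whose spectral radius is below one for large $n$. This proves the first claim. The second follows by uniform approximation. ■

Put $c(y)=E_yC$. The steady-state cost per cycle is $\bar c(\theta)=\mu(c)$. The choice $C=S$ gives the mean cycle length $m(\theta)$. When $C$ is the integral of a bounded cost rate, the long-run cost per unit time is $J=\bar c/m$.

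### 2.1. Infinitesimal Perturbation Analysis

Primes denote derivatives in $\theta$. Define the bounded Jacobians
$$A=\frac{\partial(t+S,F)}{\partial(t,x)},\quad B=\frac{\partial(S,F)}{\partial\theta},\quad D=\frac{\partial C}{\partial(t,x)},\quad H=\frac{\partial C}{\partial\theta}.$$
For the column vector $\zeta_k=(\tau_k',x_k')$, the calculus of [2] computes
$$\zeta_{k+1}=A_k\zeta_k+B_k,\qquad C_k'=D_k\zeta_k+H_k,\qquad\zeta_0=0.\tag{1}$$
Write $\Phi_{j,k}=A_{k-1}\cdots A_j$ and $\Phi_k=\Phi_{0,k}$. The IPA estimate over $n$ cycles is
$$G_n=\frac1n\sum_{k<n}C_k'.$$

For integral costs we also consider the derivative $G^T$ of the average cost over $[0,T]$. Whenever $G^T$ is used, we assume that the part of a cycle's cost accrued before $T$ is also $K$-Lipschitz, and we restrict $T$ to horizons at which $G^T$ exists w.p.1. Both estimates are unbiased by dominated convergence (see [2, Proposition 1]).

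For a function $g$ that is $C^1$ in $x$, define the row vector
$$\mathcal Dg(x,z)=\big(Qg(x,z),\ \nabla_xg(x,z)\big),$$
where $Q$ acts on $z$. The next lemma says that, in the mean, delaying the start of a cycle amounts to applying $Q$.

**Lemma 2.2:** *Under A1, $Pg$ and $c$ are $C^1$ in $x$, and*
$$\mathcal DPg(y)=E_y[\mathcal Dg(Y_1)A],\qquad\mathcal Dc(y)=E_yD.$$

*Proof:* Compare the cycles started at $(0,x)$ and $(t,\tilde x)$, $t\ge0$, with the same input and mark. Let them end at times $S,\tilde S$ in states $F,\tilde F$, and let $F^*$ be the end state of whichever finishes first. Then
$$\begin{aligned}g(\tilde F,Z(\tilde S))-g(F,Z(S))={}&\big[g(\tilde F,Z(S\vee\tilde S))-g(F,Z(S\vee\tilde S))\big]\\&+\big[g(F^*,Z(\tilde S))-g(F^*,Z(S))\big].\end{aligned}$$
Since $F^*$ is known at time $S\wedge\tilde S$, Dynkin's formula shows that the last bracket has mean $E\int_S^{\tilde S}Qg(F^*,Z(r))\,dr$. By A1 and dominated convergence, the mean of the right side has differential $E_y[\mathcal Dg(Y_1)A]$ in $(t,\tilde x)$, and this expression is continuous in $x$.

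By the Markov property, the mean of the left side is $(e^{tQ}Pg)(\tilde x,z)-Pg(x,z)$. Its differential is $\mathcal DPg$. Likewise, the second cycle has mean cost $(e^{tQ}c)(\tilde x,z)$, which gives the formula for $c$. ■

By the two lemmas, $h=\sum_{k\ge0}(P^kc-\bar c)$ is $C^1$ and solves $h=c-\bar c+Ph$. Hence $w=\mathcal Dh$ is continuous and
$$w(y)=E_y[D+w(Y_1)A].\tag{2}$$

**Proposition 2.1:** *Under A1–A2, $\bar c$ is continuously differentiable, and uniformly in $y$,*
$$E_yC_k'\to\bar c'=\mu(\beta),\qquad\text{where }\beta(y)=E_y[H+w(Y_1)B].$$
*In particular, $E\,G_n\to\bar c'$.*

*Proof:* Put $b_0(y)=E_yH$ and $b_l(y)=E_y[\mathcal DP^{l-1}c(Y_1)B]$ for $l\ge1$. These functions are continuous in $(y,\theta)$, and $|b_l|\le K\rho^l$. By (1) and Lemma 2.2,
$$\frac d{d\theta}E_yC_k=E_yC_k'=\sum_{l=0}^kP^{k-l}b_l(y).\tag{3}$$
The sum converges boundedly, and uniformly in $y$, to $\sum_l\mu(b_l)=\mu(\beta)$. This limit is continuous in $\theta$ by Lemma 2.1. Integrating (3) over $\theta$ and letting $k\to\infty$ completes the proof. ■

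### 2.2. A Conservation Law

Let $\mathbf e=(1,0,\dots,0)$. For the cost $C=S$ we have $D=\mathbf eA-\mathbf e$ and $H=\mathbf eB$. Let $w_S$ be the corresponding $w$, and put $\alpha=\mathbf e+w_S$. Equation (2) and Proposition 2.1 become
$$\alpha(y)=E_y[\alpha(Y_1)A],\qquad m'=\mu(\beta_S),\qquad\beta_S(y)=E_y[\alpha(Y_1)B].\tag{4}$$
Lemma 2.2, applied to the telescoping sum for $\mathbf e\Phi_k$, and the identity $\pi Q=0$ give
$$\alpha(y)=\lim_kE_y[\mathbf e\Phi_k],\qquad\sum_z\pi_z\,\alpha(x,z)\mathbf e^{\top}=1.\tag{5}$$
Thus $\alpha$ is not identically zero, and $\alpha(Y_k)\Phi_k\zeta$ is a martingale for every $\zeta$. However strong the contraction in A2, perturbations are not forgotten in the mean.

## 3. Long-Run Behavior of IPA

### 3.1. Almost Sure Divergence

Call the cost *observable* if, for every $y$ and every $\zeta\ne0$, there is a $k$ with $P_y(D_k\Phi_k\zeta\ne0)>0$.

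**Theorem 3.1:** *Assume A1–A2 and $m'(\theta)\ne0$. Then $\limsup_k|\zeta_k|/k>0$ w.p.1. If the cost is observable, then w.p.1 $G_n$ has no finite limit.*

*Proof:* Suppose $m'>0$; the other case is symmetric. Choose $L$ with $P^L\beta_S\ge m'/2$, and put $g=\sum_{j<L}P^j\beta_S$. By (1) and (4), the process $\alpha(Y_k)\zeta_k+g(Y_k)$ has conditional drift $P^L\beta_S(Y_k)\ge m'/2$.

Let $\nu$ be the first $k\ge n$ with $|\zeta_k|\ge\epsilon n$. On $\{\nu>n\}$, the process is bounded by $K(\epsilon n+1)$ from step $n$ through step $\nu$. Optional stopping gives
$$E[\nu-n\mid\mathcal F_n]\le K(\epsilon n+1)/m'.$$
For a small fixed $\epsilon$ and all large $n$, therefore, $P(\nu\le2n\mid\mathcal F_n)\ge1/2$. The conditional Borel–Cantelli lemma along $n=3^j$ proves the first claim.

The law of $D_k\Phi_k\zeta$ is weakly continuous in $(y,\zeta)$. By compactness, observability yields $\ell$ and $\delta$ such that
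$$P_y\Big(\max_{k<\ell}|D_k\Phi_k\zeta|\ge\delta|\zeta|\Big)\ge\delta\quad\text{for all }y,\zeta.$$
For $k<\ell$ we have $C'_{\nu+k}=D_{\nu+k}\Phi_{\nu,\nu+k}\zeta_\nu+O(1)$. So, with conditional probability at least $\delta/2$, some $k\in[n,2n+\ell)$ has $|C_k'|\ge\delta\epsilon n-K$. Borel–Cantelli now gives $\limsup|C_k'|/k>0$, which is incompatible with a finite limit of $G_n$. ■

With constant clock rates and no continuous state, one has $A=1$ and $D=0$. The growth of $\tau_k'$ then never reaches the cost. It matters once fluctuating inputs make the cost of a cycle depend on when the cycle starts.

### 3.2. The Cauchy Law

To identify the limit we require that a later start gives a later finish, and that increasing $\theta$ slows the cycle.

**Assumption A3:** *There is a compact convex set $V\subset\mathbb R^d$ containing $0$ such that, with $\mathcal K=\{r(1,p):r\ge0,\ p\in V\}$, the following hold w.p.1 from each $y$:*

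- *(i) $B\in\mathcal K$.*
- *(ii) For $p\in V$, $A(1,p)=\Pi\cdot(1,p_1)$ with $\Pi\ge1/K$ and $p_1\in V$. The map $p\mapsto p_1$ is a $\gamma$-contraction.*

*Moreover, $E|A(x)-A(\tilde x)|\le K|x-\tilde x|$ for cycles with the same input and mark.*

For $d=0$, this says only that $A\ge1/K$ and $B\ge0$.

For $\xi=(y,p)$ in the compact set $\Xi=X\times I\times V$, write $\Phi_k(1,p)=\Pi_k\cdot(1,p_k)$ and $\xi_k=(Y_k,p_k)$. By A1, the law of $(\xi_k,\Pi_k)$ is weakly continuous in $\xi$. Say that $\xi$ *leads to* $(\xi',r)$ if this pair lies in the closure of the union, over $k$, of the supports of $(\xi_k,\log\Pi_k)$.

**Assumption A4:** *There is a state $\xi^*$ such that every $\xi$ leads to $(\xi^*,r)$ for some $r$. The return gains, meaning those $r$ for which $\xi^*$ leads to $(\xi^*,r)$, do not lie in a discrete subgroup of $\mathbb R$.*

The total effect on the cost of one perturbation $\zeta\in\mathcal K$, applied in state $y$, is
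$$W(y,\zeta)=\sum_{k\ge0}D_k\Phi_k\zeta .$$
Lemma 3.1 will show that this series converges. Write $W(\xi)=W(y,(1,p))$, and let $\mathcal C$ be a standard Cauchy random variable.

**Theorem 3.2:** *Under A1–A4 there are constants $\kappa\in\mathbb R$ and $\sigma\ge0$ with the following properties.*

*(a) If $n\to\infty$ and $\log N=o(n)$, the average of $N$ independent copies of $G_n$ converges in distribution to*
$$\bar c'+m'(\kappa+\sigma\,\mathcal C).$$

*(b) If $T\to\infty$ and $\log N=o(T)$, the average of $N$ independent copies of $G^T$ converges in distribution to*
$$J'+\frac{m'}m(J+\kappa+\sigma\,\mathcal C).$$

*(c) We have $m'>0$ unless $B=0$ w.p.1 in steady state. We have $\sigma>0$ if and only if $W(\xi^*)$ is not almost surely constant.*

The case $N=1$ is a single long run. If $m'\sigma>0$, the probability of getting the sign of a nonzero derivative wrong tends to a positive limit.

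Degeneracy need not help. For $C=S$, the series telescopes to $W=-1$, and Lemma 3.2 below gives $\sigma=0$ and $\kappa=-1$. Thus $\tau_n'/n\to0$ in probability, although $E\tau_n'/n\to m'$.

### 3.3. The Response to One Perturbation

Assume A1–A4, and put $\bar\alpha(\xi)=\alpha(y)(1,p)$.

**Lemma 3.1:** *The function $\bar\alpha$ is continuous and strictly positive. Uniformly in $\xi$,*
$$E_\xi\Pi_k^q\le Ke^{-\delta(1-q)k},\qquad1/2\le q\le1.\tag{6}$$

*Proof:* By (5), $\bar\alpha=\lim E\Pi_k\ge0$. Since $\log\Pi$ is Lipschitz in $p$ and the slopes $p_k$ contract, changing $p$ changes $\log\Pi_k$ by a bounded amount. Hence $\bar\alpha(y,p)\ge\bar\alpha(y,0)/K$. By (4) and (5),
$$\bar\alpha(\xi)=E_\xi[\Pi_1\bar\alpha(\xi_1)],\qquad\sum_z\pi_z\bar\alpha(x,z,0)=1.$$
Positivity therefore follows if the support of $Y_1$ has the form $X_1\times I$.

Let $(x_1,z)$ lie in this support, and let $Q(z,z')>0$. Launch a second cycle from the same $x$, with the same mark, at a small time $t>0$. Given $Z(t)=Z(0)$, its endpoint has the law of $Y_1$. Since $\partial(t+S)/\partial t\ge1/K$, the following has positive probability for small $t$: the endpoint $Y_1$ is near $(x_1,z)$, $Z(t)=Z(0)$, and the second cycle is still running at time $S$.

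With positive conditional probability, $Z$ then jumps to $z'$ before the second cycle ends and stays there until it does. That cycle's end state is within $Kt$ of $F$. Thus $(x_1,z')$ lies in the support, and irreducibility gives the product form.

Now $M_k=\Pi_k\bar\alpha(\xi_k)/\bar\alpha(\xi)$ is a positive martingale comparable to $\Pi_k$. The set of $\xi$ from which $M_k\equiv1$ is closed and absorbing. If it were nonempty, it would contain $\xi^*$, and the only return gain would be zero, contrary to A4.

Hence, for each $\xi$, $E_\xi M_k^{1/2}<1$ for some $k$. This expectation is continuous in $\xi$ and nonincreasing in $k$, so one $k$ gives a uniform bound below one. The Markov property yields exponential decay of $EM_k^{1/2}$. Hölder's inequality, $EM_k^q\le(EM_k^{1/2})^{2(1-q)}$, gives (6). ■

It follows that $W$ converges and $E|W(y,\zeta)|^{1/2}\le K|\zeta|^{1/2}$. The function $\varphi(y,\zeta)=Ee^{iW(y,\zeta)}$ is continuous, being a locally uniform limit of the characteristic functions of the partial sums. It satisfies
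$$\varphi(y,\zeta)=E_y[e^{iD\zeta}\varphi(Y_1,A\zeta)].\tag{7}$$

**Lemma 3.2:** *There is a constant $\psi=-\sigma+i\kappa$ such that, uniformly in $y$ as $\zeta\to0$ in $\mathcal K$,*
$$\varphi(y,\zeta)=1+[iw(y)+\psi\alpha(y)]\zeta+o(|\zeta|).\tag{8}$$
*Moreover, $\sigma\ge0$, with equality exactly when $W(\xi^*)$ is almost surely constant.*

*Proof:* **1. A renewal equation.** Let $\varphi^\circ(\xi,u)$ be the characteristic function of $W^\circ(\xi)=W(\xi)-w(y)(1,p)$. We have $W^\circ(\xi)=\Delta+\Pi_1W^\circ(\xi_1)$, where
$$\Delta=[D+w(Y_1)A-w(y)](1,p)$$
is bounded and has mean zero by (2). Define
$$\chi(\xi,v)=e^{-v}[\varphi^\circ(\xi,e^v)-1],\qquad\mathcal Sf(\xi,v)=E_\xi[\Pi_1f(\xi_1,v+\log\Pi_1)].$$
Then $\chi=\mathcal S\chi+g$, where
$$g(\xi,v)=e^{-v}E_\xi\big[(e^{ie^v\Delta}-1)\varphi^\circ(\xi_1,e^v\Pi_1)\big].$$
This function is continuous. From $E\Delta=0$ and $|\varphi^\circ(\xi,u)-1|\le K|u|^{1/2}$ we get $|g|\le Ke^{-|v|/2}$. Also $|\mathcal S^k\chi|\le Ke^{-v/2}E\Pi_k^{1/2}\to0$. Thus $\chi=\sum_k\mathcal S^kg$.

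The operator $\mathcal Tf=\mathcal S(\bar\alpha f)/\bar\alpha$ defines a Markov chain $(\xi_k,v_k)$ with bounded steps in $v$. Its law $\tilde P$ is equivalent to that of $(\xi_k,v_0+\log\Pi_k)$ over every finite horizon. By (6),
$$\tilde P(v_k\le v_0+R)\le KE[\Pi_k;\Pi_k\le e^R]\le Ke^{R/2-\delta k}.$$
So $v_k\to\infty$. By the strong Markov property, the expected number of visits to any unit interval is bounded. Consequently,
$$\sum_k|\mathcal S^kf|\le K\|f\|_*,\qquad\|f\|_*=\sum_{j\in\mathbb Z}\ \sup_{\xi,\ j\le v\le j+1}|f(\xi,v)|.\tag{9}$$
In particular, $\chi$ is bounded.

**2. Uniform continuity.** Let $f$ be Lipschitz with compact support, and put $f_n=\sum_{k<n}\mathcal S^kf$. Since $\mathcal S$ commutes with translations in $v$, (9) shows that $f_n$ is bounded and Lipschitz in $v$, uniformly in $n$.

For states with the same input component, put $d(\xi,\tilde\xi)=|x-\tilde x|+\epsilon|p-\tilde p|$. Let $[f]$ be the least constant with
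$$|f(\xi,v)-f(\tilde\xi,v)|\le[f]\,\bar\alpha(\xi)\,d(\xi,\tilde\xi)$$
for all such pairs and all $v$. Run one cycle from both states with the same input and mark. By A2 and A3,
$$|F-\tilde F|+\epsilon|p_1-\tilde p_1|\le\gamma\,d(\xi,\tilde\xi)+\epsilon K|A-\tilde A|.$$
After multiplication by $\Pi_1\bar\alpha(\xi_1)$, the right side has mean at most $\gamma'\bar\alpha(\xi)d(\xi,\tilde\xi)$, with $\gamma'<1$ if $\epsilon$ is small.

Both $E|\Pi_1-\tilde\Pi_1|$ and the probability of different final input states are at most $Kd(\xi,\tilde\xi)$. Hence $[\mathcal Sf_n]\le\gamma'[f_n]+K$. As $f_{n+1}=f+\mathcal Sf_n$, the numbers $[f_n]$ are bounded. Approximating $g$ by such functions $f$ in $\|\cdot\|_*$ and using (9), we find that $\chi$ is uniformly continuous.

**3. Harmonic functions.** We claim that every bounded, uniformly continuous real function $f$ with $\mathcal Tf=f$ is constant. If such a function attains its maximum at $(\xi,v)$, and $\xi$ leads to $(\xi',r)$, then it also attains its maximum at $(\xi',v+r)$.

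Fix a return gain $r$, and let $\bar s=\sup[f(\xi,v+r)-f(\xi,v)]$. By the Arzelà–Ascoli theorem, some locally uniform limit $\tilde f$ of translates of $f$ attains this supremum. The difference $\tilde f(\cdot,\cdot+r)-\tilde f$ is harmonic. It therefore equals $\bar s$ at $(\xi^*,r_0+jr)$ for some $r_0$ and all $j\ge0$. Summing over $j$ and using boundedness gives $\bar s=0$.

The same holds for $-f$, so $r$ is a period of $f$. By A4, $f$ does not depend on $v$. Its maximum and minimum are then both attained at $\xi^*$, which proves the claim.

**4. Convergence.** Put $\hat\chi=\chi/\bar\alpha$, so that $\hat\chi=\mathcal T\hat\chi+g/\bar\alpha$. Along some sequence $\ell_j\to-\infty$, the translates $\hat\chi(\cdot,\cdot+\ell_j)$ converge locally uniformly to a harmonic function. By Step 3, this limit is a constant $\psi$.

Start the chain below $\ell_j$ and stop it when $v_k\ge\ell_j$. The overshoot is bounded, and by (9) the accumulated contribution of $g$ is at most $Ke^{\ell_j/2}$. Hence
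$$\sup_{\xi,\ v<\ell_j}|\hat\chi(\xi,v)-\psi|\to0 .$$
This proves (8).

**5. Nondegeneracy.** The function
$$f(\xi,v)=\frac{1-|\varphi^\circ(\xi,e^v)|}{e^v\bar\alpha(\xi)}$$
is nonnegative and tends to $\sigma$ as $v\to-\infty$. So $\sigma\ge0$, and $\sigma=0$ if $W(\xi^*)$ is constant.

Conversely, suppose $\sigma=0$. The inequality
$$|\varphi^\circ(\xi,u)|\le E_\xi|\varphi^\circ(\xi_1,u\Pi_1)|\tag{10}$$
gives $f\ge\mathcal Tf$. Stopping as in Step 4 shows that $\sigma$ is at least the minimum of $f$ on each strip $\Xi\times[\ell,\ell+K]$. Hence there are states $\xi^{(j)}$ and numbers $u_j\downarrow0$ with $|\varphi^\circ(\xi^{(j)},u_j)|=1$.

The same equality holds at all integer multiples of $u_j$. By continuity, any limit point $\xi$ of the $\xi^{(j)}$ satisfies $|\varphi^\circ(\xi,\cdot)|\equiv1$. The set of states with this property is closed, and it is absorbing by (10). It therefore contains $\xi^*$. ■

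### 3.4. Proof of Theorem 3.2

Part (c) follows from (4) and Lemmas 3.1 and 3.2.

For (a), let $\nu=n$ and $\hat G=G_n$. For (b), let $n=T/m$, $\nu=\min\{k:\tau_k>T\}$ and $\hat G=mG^T$. The Poisson equation for the cost $S$ and the martingale strong law give $\tau_k/k\to m$ w.p.1. Thus, in both cases, $\nu\le Kn$ and $E|\nu-n|=o(n)$.

Put $U_k=\sum_{j<k}C_j'$. By A3, all $\zeta_k$ lie in $\mathcal K$ and $|\zeta_{\nu-1}|\le K|\zeta_\nu|$. Therefore
$$|n\hat G-U_\nu|\le K(1+|\zeta_\nu|).\tag{11}$$
Fix $u>0$ and set $s=u/(nN)$. Then $sn\le u$ and $\log(1/s)=o(n)$.

**Moments.** We have $\zeta_\nu=\sum_{j<\nu}\Phi_{j+1,\nu}B_j$. On $\{j<\nu\}$, $\nu-j-1\ge l_j$, where $l_j=n-j-1$ in case (a) and $l_j=\lfloor(T-\tau_j)/S_+\rfloor$ in case (b). Each integer occurs a bounded number of times among the $l_j$.

For $1/2\le q<1$, the process $(\alpha(Y_k)\Phi_{j+1,k}B_j)^q$ is a supermartingale comparable to $|\Phi_{j+1,k}B_j|^q$. Optional stopping and (6) bound its conditional mean at $\nu$ by $Ke^{-\delta(1-q)l_j}$. Summing over $j$ gives
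$$E|\zeta_\nu|^q\le K/(1-q).\tag{12}$$
The same bound holds at every deterministic index. Choosing $q=1-1/\log(1/s)$, so that $s^q=es$, we obtain
$$E\min\{1,s(1+|\zeta_k|)\}\le Ks\log(1/s)=o(sn)\tag{13}$$
for deterministic $k$ and for $k=\nu$.

**One-step expansion.** By (1) and (7),
$$E[e^{isC_k'}\varphi(Y_{k+1},s\zeta_{k+1})\mid\mathcal F_k]=\varphi(Y_k,s\zeta_k)+s\,r_s(Y_k,\zeta_k),$$
where
$$r_s(y,\zeta)=s^{-1}E_y\Big[e^{isD\zeta}\big(e^{isH}\varphi(Y_1,sA\zeta+sB)-\varphi(Y_1,sA\zeta)\big)\Big].$$
By (8), $r_s$ converges uniformly on bounded sets to $r(y)=i\beta(y)+\psi\beta_S(y)$. This limit is continuous, with mean
$$\Psi=\mu(r)=i\bar c'+\psi m'.$$

To control large $\zeta$, note that (8) gives $|\varphi(y,\zeta)-1|\le K|\zeta|$ throughout $\mathcal K$. Use the linearity of $W$ in $\zeta$ and the identity
$$e^{i(W+\tilde W)}-e^{iW}=(e^{i\tilde W}-1)+(e^{iW}-1)(e^{i\tilde W}-1).$$
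Since $E|e^{iW}-1|^2=2\operatorname{Re}(1-\varphi)$, the Cauchy–Schwarz inequality yields
$$|\varphi(y,\zeta+\tilde\zeta)-\varphi(y,\zeta)|\le K\big(|\tilde\zeta|+|\zeta|^{1/2}|\tilde\zeta|^{1/2}\big).$$
Thus $|r_s|\le K(1+|\zeta|^{1/2})$. Uniform integrability, from (12) with $q=3/4$, gives
$$\sup_kE|r_s(Y_k,\zeta_k)-r(Y_k)|\to0 .$$

**Summation.** Define
$$\Lambda_k=e^{isU_k-s\Psi k}\varphi(Y_k,s\zeta_k),\qquad\omega_k=\mathbf 1[k<\nu]\,e^{isU_k-s\Psi(k+1)}.$$
The weights $\omega_k$ are bounded and $\mathcal F_k$-measurable. The one-step expansion and (13) show that
$$E\Lambda_\nu-1=s\,E\sum_k\omega_k\,[r(Y_k)-\Psi]+o(sn).\tag{14}$$
By (13) again, $\sum_kE|\omega_{k+1}-\omega_k|\le K+Kns\log(1/s)=o(n)$.

For fixed $L$, write $r-P^Lr=f-Pf$ with $f=\sum_{j<L}P^jr$. Summation by parts gives
$$E\sum_k\omega_k(f-Pf)(Y_k)=E\sum_k\omega_k[f(Y_k)-f(Y_{k+1})]=o(n).$$
The remaining part of the sum in (14) is at most $Kn\sup|P^Lr-\Psi|$. Letting $L\to\infty$, we conclude that $E\Lambda_\nu=1+o(sn)$.

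Finally, (11) gives
$$|\Lambda_\nu-e^{isn\hat G-s\Psi n}|\le Ks|\nu-n|+K\min\{1,s(1+|\zeta_\nu|)\},$$
and the right side has mean $o(sn)$. Since $sn=u/N$,
$$Ee^{iu\hat G/N}=e^{u\Psi/N}\big(1+o(1/N)\big).$$
The $N$th power tends to $\exp\{iu(\bar c'+\kappa m')-u\sigma m'\}$. Negative $u$ follow by conjugation. This proves (a), and (b) follows from $J'=(\bar c'-Jm')/m$. ■

### 3.5. A Consistent Estimator

Proposition 2.1 shows that the correct derivative is present in the mean. It can be recovered by limiting the memory of (1), a device familiar from truncated backpropagation [19] and ensemble adjoint methods [5]. For integers $0\le L_k\le k$, put
$$\tilde C_k=H_k+D_k\sum_{j=k-L_k}^{k-1}\Phi_{j+1,k}B_j,\qquad\tilde G_n=\frac1n\sum_{k<n}\tilde C_k .$$
This uses only the Jacobians that IPA already computes.

**Proposition 3.1:** *Under A1–A2, if $L_k\to\infty$ and $L_k=o(\log k)$, then $\tilde G_n\to\bar c'$ w.p.1.*

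*Proof:* The term $\tilde C_k$ is the IPA term obtained by restarting (1) at cycle $k-L_k$. Hence $E[\tilde C_k\mid\mathcal F_{k-L_k}]\to\bar c'$ uniformly, by Proposition 2.1.

The differences $\tilde C_k-E[\tilde C_k\mid\mathcal F_{k-L_k}]$ are bounded by $K^{L_k+1}=k^{o(1)}$. The $k$th is uncorrelated with all those of index below $k-L_k$. The sum of the first $n$ therefore has variance at most $n^{1+o(1)}$. Chebyshev's inequality and Borel–Cantelli show that this sum is $o(n)$ along $n=j^2$. Between consecutive squares it changes by at most $j^{1+o(1)}$. ■

Applying the proposition to both $C$ and $S$ gives a strongly consistent estimate of $J'=(\bar c'-Jm')/m$.

## 4. A Switched System with Delayed Commands

We return to the system of [2, Section 3]. From $x=0$, the state follows $\dot x=ax+\lambda(t)$. On reaching $\theta\in(0,b)$ it triggers a command. The command takes effect after a random delay $\omega$, and the state then follows $\dot x=-u+\lambda(t)$ until it returns to $0$. The cost rate is $c_0-x+c_1\mathbf 1[x\ge b]$.

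Let $\lambda$ be any nonconstant function of $Z$ with values in $[\lambda_-,\lambda_+]$. Let the delays have a density on $[0,\bar\omega]$. Assume
$$a>0,\qquad\lambda_->0,\qquad(e^{a\bar\omega}-1)(\lambda_+-\lambda_-)<u-\lambda_+ .\tag{15}$$
For example, one may take $a=1$, $u=3$, $\lambda\in\{1,2\}$ and $\bar\omega=1/2$.

**Corollary 4.1:** *Under (15), the IPA estimates are unbiased, but w.p.1 $G_n$ has no finite limit. The limits in Theorem 3.2 are nondegenerate Cauchy laws.*

*Proof:* Here $d=0$. The state moves at a speed bounded away from zero in both phases, so event times and costs are Lipschitz. Event times are predictable, so w.p.1 they avoid the jumps of $Z$. The peak of $x$ equals $b$ with probability zero. Thus A1 holds.

Let $t_1,t_2,t_3$ be the command, switching and return times of a cycle started at $0$. The event-time and jump equations of [2] give
$$B=\frac{ax(t_2)+u}{(a\theta+\lambda(t_1))(u-\lambda(t_3))},$$
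$$A=\frac{\lambda(0)e^{at_1}\Big[u-\lambda(t_1)+a\int_0^\omega e^{a(\omega-r)}\big(\lambda(t_1+r)-\lambda(t_1)\big)dr\Big]}{(a\theta+\lambda(t_1))(u-\lambda(t_3))}.$$
By (15), both are bounded below by a positive constant. So A3 holds and $m'>0$.

Take any input state as $\xi^*$, and let $\lambda_0$ be its value of $\lambda$. Every state leads to $\xi^*$. Suppose that $Z$ stays at $\xi^*$ throughout a cycle, except for one excursion inside $(0,t_1)$. Solving the first-phase equation gives
$$\frac1A=1+\frac a{\lambda_0}\int_0^{t_1}e^{-ar}(\lambda(r)-\lambda_0)\,dr .$$
Short excursions therefore give nonzero return gains arbitrarily close to zero. This proves A4.

Suppose instead that the excursion occurs inside $(t_2,t_3)$, while $x<\theta$. Every event time then has derivative one with respect to the starting time. Hence
$$A=1,\qquad D=\int_{t_2}^{t_3}(\lambda_0-\lambda(r))\,dr,$$
and $D\ne0$ with positive probability. Since $\xi^*$ was arbitrary, the cost is observable. If $W(\xi^*)$ were a constant $W_*$, such a cycle would give $W_*=D+W_*$, a contradiction. So $\sigma>0$. ■

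## 5. An Intersection with Fluctuating Discharge Rates

Traffic light control is a standard application of hybrid IPA; see, for example, [18]. Consider two fluid queues with constant arrival rates $a_1,a_2>0$. Their discharge rates $v_1,v_2\in[v_-,v_+]\subset(0,\infty)$ are functions of $Z$. Each queue is served until it empties, and a clearance interval of length $\theta>0$ precedes service of the other. The cost rate is the total queue content.

**Corollary 5.1:** *If $v_2$ is nonconstant and $a_1,a_2$ are sufficiently small, depending only on $v_\pm$, then Theorem 3.2 applies and its limits are nondegenerate Cauchy laws.*

*Proof:* Start a cycle at a time $t_0$ when queue 1 empties, and let $x$ be the content of queue 2. The next emptying times $t_1,t_2$ satisfy
$$x+a_2(t_1-t_0)=\int_{t_0+\theta}^{t_1}v_2,\qquad a_1(t_2-t_0)=\int_{t_1+\theta}^{t_2}v_1,$$
and $F=a_2(t_2-t_1)$. Differentiation gives
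$$\begin{aligned}(v_2(t_1)-a_2)\,dt_1&=dx+(v_2(t_0+\theta)-a_2)\,dt_0+v_2(t_0+\theta)\,d\theta,\\(v_1(t_2)-a_1)\,dt_2&=v_1(t_1+\theta)(dt_1+d\theta)-a_1\,dt_0 .\end{aligned}$$
All derivatives of $F$ are $O(a_2)$. So A2 holds on a sufficiently long interval $X=[0,\bar x]$, and A1 holds as in Section 4.

Take $V=[-v_-/2,v_-/2]$. For small arrival rates, $dt_2$ is bounded below by a positive constant, both in the directions $(dt_0,dx)=(1,p)$, $p\in V$, and in the direction $d\theta=1$. The resulting slope $dF/dt_2$ and its derivative in $p$ are $O(a_2)$. Moreover, $A$ depends only on $Z$ at four stopping times that are Lipschitz in $x$. This verifies A3, and $m'>0$.

While $Z$ is held at state $1$, $x_k$ converges geometrically to a fixed point $x^*$, $p_k$ converges geometrically to $0$, and $\Pi_k$ has a positive limit. Thus every state leads to $\xi^*=(x^*,1,0)$ with some gain.

Start from $\xi^*$, and let $y_l$ be the derivative of the $l$th emptying time with respect to $t_0$, with $y_{-1}=y_0=1$. Let $\rho_l$ be the load, in input state $1$, of the queue emptied at that time. If $Z=1$ at the relevant event times, then
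$$y_l-y_{l-1}=\frac{\rho_l}{1-\rho_l}(y_{l-1}-y_{l-2}).$$

Now let a brief excursion of $Z$ cover an emptying time of queue 2, in a fixed state with a different value of $v_2$. It multiplies that $y_l$ by a constant other than one. It thereby adds $\varepsilon_0y_l$ to the limit of the sequence, where $\varepsilon_0\ne0$ does not depend on the odd index $l$.

One excursion produces the limit $1+\varepsilon_0$, which the $y_l$ approach strictly monotonically. A second excursion at a late odd index $l$ produces the limit $1+\varepsilon_0+\varepsilon_0y_l$. These limits are distinct and converge to $(1+\varepsilon_0)^2>0$. The return gains therefore accumulate, which proves A4.

Finally, let a single excursion occur strictly inside the first service phase of queue 2. Then $\Pi_k=1$, $p_k=0$ and $\xi_k\to\xi^*$. The only nonzero cost derivative is
$$D_0(1,0)=\int_{t_0+\theta}^{t_1}\big(v_2(t_0)-v_2(r)\big)\,dr,$$
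and it is nonzero for a set of excursions of positive probability. If $W(\xi^*)$ were a constant $W_*$, each $W(\xi_k)$, $k\ge1$, would equal the constant $W_*-D_0(1,0)$. This contradicts the continuity of $\varphi$ at $\xi^*$. Hence $\sigma>0$. ■

## 6. Conclusions

For the cyclic SHS considered here, finite-horizon unbiasedness does not make IPA reliable over a long run. Under A1–A2, a conserved phase makes the estimate diverge whenever the parameter changes the mean cycle length and the cost is observable. Under A3–A4 as well, the limiting error has a Cauchy law, nondegenerate under the condition of Theorem 3.2(c), which survives any subexponential amount of replication. A slowly growing memory restores strong consistency using the same observations.

Our results are limited to finite-state Markov inputs and contracting return maps, and the Cauchy law also requires a monotone parameter and no overtaking. The limit law without these restrictions remains open, as does the best attainable rate for estimators that do not know the input law.
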